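# The price of independence of irrelevant alternatives in minimax regret planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax regret lets a planner act without probabilities, but an option that is never chosen can change its decision. We ask how much regret must be accepted in order to restore independence of irrelevant alternatives (IIA). With $s$ scenarios and a general finite or convex decision set, worst regret may have to rise by a factor of exactly $s$. For selecting amongst projects with additive costs, we show that the factor is $\Theta(\log s)$. We construct a single ranking of portfolios, fixed before the available projects are known, whose best available portfolio always has worst regret within a factor $11\ln s+17$ of the minimax value. We prove that no ranking improves on this by more than a constant factor. Expected cost, expected utility and minimax cost all lose a factor of at least $s-1$. A second ranking never selects a dominated portfolio and loses only a polylogarithmic factor.

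## 1. Introduction

A planner who funds infrastructure often has a list of possible futures but no agreed probabilities for them. The minimax regret rule of Savage (1951) suits this situation. It needs no probabilities, ignores costs that the decision cannot affect, and gives a guarantee that holds in every scenario.

Its best known defect is that it violates independence of irrelevant alternatives (Chernoff 1954, Milnor 1954). Regret is measured against the best available option, so an option that is turned down can decide between two others. The axiomatic treatments of Hayashi (2008) and Stoye (2011) accommodate this by weakening IIA.

Anderson and Zachary (2022) explain why the defect matters in practice. Minimax regret has been used to choose network reinforcement projects in Great Britain, and a firm that proposes projects may be able to influence the outcome with a proposal that it expects to lose. They show that a rejected project can change the selection even when costs are additive, and that measuring regret from the mean or the median does not cure this. They also prove that a continuous non-decreasing function of the regrets satisfies IIA only if it amounts to expected cost.

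These results appear to leave a choice between a rule that can be gamed and a rule that gives up control of regret. Our aim is to quantify that choice. We allow any rule satisfying IIA, whether or not it is defined through regrets, and ask how close its worst regret can stay to the minimax value. Giving equal probabilities to the $s$ scenarios loses a factor of at most $s$, a standard observation in robust optimisation (see Aissi et al. 2009).

For general decision sets we show that this factor cannot be improved. Our main result is that for project selection it can be improved exponentially, and no further. The best factor is of order $\log s$ (Theorems 4 and 5). Thus minimax regret is approximated, on every menu of projects at once, by one transitive preference over portfolios. With a polylogarithmic factor we can also ensure that the chosen portfolio is undominated (Theorem 7). To our knowledge no factor sublinear in $s$ was previously known, even under the weaker requirement that rejected projects have no effect.

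The closest techniques come from online load balancing. We borrow the use of an $\ell_r$ norm, with $r$ near $\ln s$, from Awerbuch et al. (1995); see Zhu et al. (2012) for vector loads. Their greedy algorithms can be applied to regrets, but they do not satisfy IIA, since a rejected project adds to the regret and so alters later decisions. Our lower bound has its origin in the halving argument of Azar et al. (1995). That argument relies on decisions being irrevocable, whereas a ranking may discard any project. We deal with this through a weight function of the Riesz product type.

Section 2 defines the problem and Section 3 treats general decision sets. Section 4 gives the ranking of portfolios, and Section 5 shows that it is optimal up to a constant. Section 6 deals with dominance.

## 2. Framework

Let $S$ be a set of $s\ge2$ scenarios. Inequalities and maxima between vectors in $\mathbb R^S$ are taken componentwise. We write $\mathbf e_i$ for a unit vector and $\mathbf 1$ for the vector of ones. A decision $x$ has a cost vector $C(x)$. When the available set is $D$, its regrets and the minimax value are
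$$R_i(x;D)=C_i(x)-\min_{z\in D}C_i(z),\qquad V(D)=\min_{x\in D}\max_{i\in S}R_i(x;D).$$
A rule $F$ picks one decision from each available set. Its *regret ratio* is the least $\rho\in[1,\infty]$ such that
$$\max_{i\in S}R_i(F(D);D)\le\rho\,V(D)\quad\text{for every }D.$$
For general decision sets, IIA means that $F(D)\in D'\subseteq D$ implies $F(D')=F(D)$.

### Selecting projects

A project $k$ has a name and an arbitrary cost vector $c(k)\in\mathbb R^S$, in which negative entries are savings. A *menu* $A$ is a finite set of projects. The planner may choose any *portfolio* $T\subseteq A$, at cost $c(T)=\sum_{k\in T}c(k)$. Costs incurred regardless of the decision do not affect regret and are omitted.

We split $c(k)$ into its *losses* $a(k)=\max\{c(k),0\}$ and its *gains* $b(k)=\max\{-c(k),0\}$, and extend both additively to sets. In hindsight the planner would take exactly the projects with negative cost. The regret vector is therefore
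$$R(T;A)=a(T)+b(A\setminus T).\tag{1}$$
We write $V(A)$ for the minimax value and $F(A)$ for the chosen portfolio.

As in Anderson and Zachary (2022), there are two forms of IIA.

- A *ranking rule* fixes a strict total order on all finite sets of projects and chooses the highest ranked subset of $A$. This is the usual IIA property: the comparison of two portfolios depends only on the projects in them.
- A rule satisfies *project-based IIA* if $F(A)\subseteq A'\subseteq A$ implies $F(A')=F(A)$. In matching theory this is called irrelevance of rejected contracts (Aygün and Sönmez 2013, Alva 2018).

Every ranking rule satisfies project-based IIA.

## 3. IIA rules with finite or convex decision sets

In this section we identify each decision with its cost vector.

**Theorem 1.** *Suppose that the available sets are all the non-empty finite subsets of $\mathbb R^S$, or all the non-empty compact convex subsets. In either case the least regret ratio of a rule satisfying IIA is $s$.*

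*Proof.* Choose $x$ to minimise $\sum_i x_i$, breaking ties lexicographically. This satisfies IIA. If $x^*$ is a minimax regret decision, then $\max_iR_i(x)\le\sum_iR_i(x)\le\sum_iR_i(x^*)\le sV$.

Now suppose that an IIA rule on finite sets has $\rho<s$. Put $x^0=0$ and $x^i=x^{i-1}+s\mathbf e_i-\mathbf 1$, so that $x^s=x^0$. Let $z=x^{i-1}-\mathbf e_i+s(\mathbf 1-\mathbf e_i)$. In the set $\{x^{i-1},x^i,z\}$ the worst regrets are $1$, $s$ and $s+1$, so the rule chooses $x^{i-1}$. By IIA it chooses $x^{i-1}$ from $\{x^{i-1},x^i\}$, for every $i$. Then no choice from $\{x^1,\dots,x^s\}$ is consistent with IIA.

For convex sets, suppose that $\rho$ is finite and let $x$ be the choice from the Euclidean unit ball. The rule also chooses $x$ from every segment in the ball that ends at $x$. If another point of the ball dominated $x$, the segment joining them would have $V=0$ while $x$ had positive regret. Hence $x$ is a boundary point and $p=-x\ge0$.

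Take $i$ with $p_i$ least, and let $d=\mathbf 1-M\mathbf e_i$ with $1<M<s$. Then $p^\top d>0$, so $x+\epsilon d$ lies in the ball for small $\epsilon>0$. On the segment from $x$ to $x+\epsilon d$, the worst regret of $x$ is $\epsilon(M-1)$, and that of $x+\epsilon(1-1/M)d$ is $\epsilon(M-1)/M$. Thus $\rho\ge M$ for every $M<s$. ∎

## 4. Ranking portfolios of projects

An example shows where the difficulty lies.

**Example 1.** There are $n\ge2$ projects and $n+1$ scenarios, with the following costs.

| | Project 1 | Project 2 | $\cdots$ | Project $n$ |
|---|---|---|---|---|
| Scenario 0 | $-1$ | $-1$ | $\cdots$ | $-1$ |
| Scenario 1 | $2$ | $0$ | $\cdots$ | $0$ |
| Scenario 2 | $0$ | $2$ | $\cdots$ | $0$ |
| $\vdots$ | | | $\ddots$ | |
| Scenario $n$ | $0$ | $0$ | $\cdots$ | $2$ |

With equal probabilities every project is rejected and the worst regret is $n$, although accepting them all gives $2$. The harm comes from an accumulation of rejected projects, and these are the projects that an IIA rule may not react to.

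The familiar remedies do not help. Part (ii) of the next result covers expected utility, minimax cost, and every other ranking by an increasing function of total costs.

**Lemma 2.** *A rule has $\rho\ge s-1$ in each of the following cases.*

*(i) It satisfies project-based IIA, and $F(A)$ always minimises expected cost for some probabilities, which may depend on $A$.*

*(ii) It is a ranking rule that places $T$ above $T'$ whenever $c_i(T)<c_i(T')$ for all $i$.*

*Proof.* Suppose that $\rho<M<s-1$. Let $d^j=M\mathbf e_j-(\mathbf 1-\mathbf e_j)$, so that $\sum_jd^j=-(s-1-M)\mathbf 1$.

(i) Give project $k_j$ the cost $N^jd^j$, and let $A_j=\{k_1,\dots,k_j\}$. In $A_j$, rejecting everything has worst regret at most $N^{j+1}/(N-1)$, while accepting $k_j$ gives regret at least $MN^j$. So for large $N$ the rule rejects $k_j$ from $A_j$, and hence $F(A_s)=F(A_{s-1})=\dots=\varnothing$. The probabilities $p$ for $A_s$ must then satisfy $p^\top d^j\ge0$ for every $j$. Summing over $j$ gives a contradiction.

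(ii) Let $x^j=x^{j-1}-d^j-\eta\mathbf 1$ with $\eta=(s-1-M)/s$, so that $x^s=x^0$. Choose $x^0$ so that all entries of every $x^j$ are below $-M$. Let $f_j$ have cost $x^j$, with $f_s=f_0$, and let $k_j$ have cost $-d^j$. From $\{f_{j-1},k_j\}$, accepting both projects has worst regret $1$, and any other choice has worst regret at least $M$. Hence $\{f_{j-1},k_j\}$ ranks above $\{f_{j-1}\}$. By hypothesis $\{f_j\}$ ranks above $\{f_{j-1},k_j\}$. This gives a cycle. ∎

### A score for portfolios

Fix $r>1$. We regard a vector $y\ge0$ as a set of allowances for loss, and give scenario $i$ the weight $y_i^{r-1}$. Define
$$\alpha_k(y)=\sum_iy_i^{r-1}a_i(k),\qquad\beta_k(y)=\sum_iy_i^{r-1}b_i(k),\qquad P(y)=\sum_iy_i^r.$$
The *score* of a portfolio is
$$\Phi(T)=\max_{y\ge a(T)}\Big\{\sum_{k\in T}\min\{\alpha_k(y),\beta_k(y)\}-\frac{P(y)}{2r}\Big\}.\tag{2}$$
The maximum is attained, since the sum has degree $r-1$ in $y$ and $P$ has degree $r$. We rank portfolios by score. Ties go to the portfolio with more projects, and then follow any fixed order.

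By (1), the sum in (2) is the least weighted regret that a planner could achieve if $T$ were the whole menu. A portfolio with large losses therefore scores well only if its own projects show that large regret was unavoidable. This evidence survives the removal of rejected projects.

For a set $X$ of projects, put
$$m_y(X)=\sum_{k\in X}\alpha_k(y+a(X)),\qquad\tau_y(X)=\big(r\,m_y(X)\big)^{1/r}.$$
Convexity of $P$ and Hölder's inequality give
$$P(y+a(X))-P(y)\le r\,m_y(X),\qquad m_y(X)\le\|y+a(X)\|_r^{r-1}\|a(X)\|_r.\tag{3}$$
The next lemma extracts, from a set with large total gain, a subset in which every project has a large gain relative to its losses.

**Lemma 3.** *Let $U$ be a finite set of projects, $g$ a non-negative additive function on its subsets, and $y\ge0$. If $X$ maximises $g(X)-\tau_y(X)$ over the subsets of $U$, then*
$$\alpha_k(y+a(X))\le\tau_y(X)^{r-1}g(k)\qquad\text{for all }k\in X.$$
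*Moreover $X$ is non-empty if $g(U)>\tau_y(U)$.*

*Proof.* Write $\tau=\tau_y(X)$ and $\tau'=\tau_y(X\setminus\{k\})$. Maximality gives $\tau-\tau'\le g(k)$. Each $\alpha_l$ is non-decreasing, so $m_y(X\setminus\{k\})\le m_y(X)-\alpha_k(y+a(X))$. Hence
$$r\,\alpha_k(y+a(X))\le\tau^r-\tau'^r\le r\tau^{r-1}(\tau-\tau')\le r\tau^{r-1}g(k).$$
The last assertion holds because the empty set has value zero. ∎

**Theorem 4.** *The ranking rule defined by $\Phi$ has regret ratio at most $(4r+2)s^{1/r}$. With $r=1+\ln s$ this is less than $11\ln s+17$.*

*Proof.* Let $T$ be chosen from $A$, and let $y$ attain the maximum in (2). Let $T^*$ be a minimax regret portfolio, and put $R^*=R(T^*;A)$ and $v=\|R^*\|_r\le s^{1/r}V(A)$.

We first bound the losses. We have $\Phi(T)\ge\Phi(\varnothing)=0$. Bounding the minimum in (2) by $\alpha_k$ for $k\in T^*$, and by $\beta_k$ otherwise, gives
$$\frac{\|y\|_r^r}{2r}\le\sum_iy_i^{r-1}R^*_i\le\|y\|_r^{r-1}v.$$
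Thus $a_i(T)\le\|y\|_r\le2rv$ for every $i$.

Next we bound the gains that are forgone. Let $U=T^*\setminus T$, and suppose that $b_i(U)>\tau_y(U)$ for some $i$. Apply Lemma 3 with $g=b_i$ to obtain a non-empty $X\subseteq U$. Write $m=m_y(X)$ and $\tau=\tau_y(X)$, and set
$$z=\max\{y+a(X),\,\tau\mathbf e_i\}\ge a(T\cup X).$$
For $k\in X$, both $\alpha_k(z)$ and $\beta_k(z)$ are at least $\alpha_k(y+a(X))$; for $\beta_k$ this is Lemma 3. Replacing $(T,y)$ by $(T\cup X,z)$ therefore raises the sum in (2) by at least $m$. By (3),
$$P(z)-P(y)\le rm+\tau^r=2rm.$$
Hence $\Phi(T\cup X)\ge\Phi(T)$. Since $T\cup X$ has more projects, it ranks above $T$, a contradiction.

It follows from (3) and $\|a(U)\|_r\le v$ that
$$b_i(U)\le\tau_y(U)\le\big(r(2r+1)^{r-1}v^r\big)^{1/r}\le(2r+1)v.$$
Finally, (1) gives $R_i(T;A)\le a_i(T)+b_i(U)+b_i(A\setminus T^*)\le(4r+2)v$. When $r=1+\ln s$ we have $s^{1/r}\le e$, and the stated bound follows. ∎

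The score treats scenarios symmetrically, and the ranking does not depend on the unit of cost. There is no conflict with the impossibility result of Anderson and Zachary, because $\Phi$ is not a function of the regret vector.

## 5. Limits on any ranking

We now show that the logarithm cannot be avoided. The idea is to construct a finite family of portfolios, closed under taking subsets, in which every member has minimax value at most $1$. We then show that the highest ranked member can be enlarged, within the family, by many projects whose gains fall in the same scenario.

**Theorem 5.** *Every ranking rule has regret ratio at least $\lfloor(\log_2s)/13\rfloor$.*

*Proof.* Let $G\ge1$ be an integer with $s\ge2^{13G}$, and suppose that $\rho<G$. Set aside $n=8000^G$ *loss scenarios* and $q=18^G$ *gain scenarios*. Any remaining scenarios will have zero costs.

We use projects $(i,t,X)$, where $i$ is a gain scenario, $t\in\{1,\dots,G\}$ and $X$ is a set of loss scenarios. Such a project costs $-1$ in scenario $i$, costs $1$ in each scenario of $X$, and costs $0$ elsewhere. We consider only portfolios with at most one project for each pair $(i,t)$. Amongst the projects of a portfolio that share a given $i$, the one with least $t$ is *leading* and the others are *trailing*.

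Let $u(T)$ be the number of gain scenarios used by $T$. Let $\Omega(T)$ be the set of loss scenarios that belong to no trailing project of $T$. Put
$$Z(T)=\sum_{j\in\Omega(T)}3^{a_j(T)},\qquad\eta=n/6^G.$$
Call $T$ *admissible* if

(a) the sets $X$ of its trailing projects are pairwise disjoint, and

(b) $Z(T')\ge n+\eta\,u(T')$ for every $T'\subseteq T$.

The empty portfolio is admissible. A project that is trailing in a subset of $T$ is also trailing in $T$, so subsets of admissible portfolios are admissible. Every admissible $T$ has $V(T)\le1$: accept the trailing projects and reject the leading ones.

Let $T$ be the highest ranked admissible portfolio, and write $\Omega=\Omega(T)$. Then $F(T)=T$, so $a_j(T)\le\rho V(T)<G$, and hence $a_j(T)\le G-1$ for all $j$. By (b),
$$n+\eta\,u(T)\le Z(T)\le3^{G-1}|\Omega|\le3^{G-1}n.$$
Thus $|\Omega|\ge3n/3^G$ and $u(T)<q$. In particular some gain scenario $i$ is unused, and $|T|\le G(q-1)$.

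Form disjoint random sets $X_1,\dots,X_G\subseteq\Omega$ by placing each $j\in\Omega$, independently, in $X_t$ with probability $2^{-t}$, and in none of them with the remaining probability. Let $U=\{(i,t,X_t):1\le t\le G\}$. Then $T\cup U$ satisfies (a).

To check (b), take $T'\subseteq T$ and a non-empty $U'\subseteq U$ whose leading project has index $t$. Define $\xi_j=2$ for $j\in X_t$, $\xi_j=-1$ for $j\in X_{t+1}\cup\dots\cup X_G$, and $\xi_j=0$ otherwise. Since $\Omega\subseteq\Omega(T')$,
$$Z(T'\cup U')-Z(T')\ge\sum_{j\in\Omega}3^{a_j(T')}\xi_j.$$
The right side depends only on $T'$ and $t$. As $\mathbb E\xi_j\ge2^{-t}\ge2^{-G}$, its mean is at least $2^{-G}|\Omega|\ge3\eta$. It has at most $n$ independent terms, each confined to an interval of length $3^G$.

Hoeffding's (1963) inequality states that a sum of at most $n$ independent variables, each confined to an interval of length $\ell$, falls more than $h$ below its mean with probability at most $\exp(-2h^2/(n\ell^2))$. So the right side is less than $\eta$ with probability at most
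$$\exp(-8n/324^G)\le\exp\big(-8(4/3)^Gq\big)<e^{-Gq}.$$
There are at most $G\,2^{G(q-1)}\le2^{Gq}$ pairs $(T',t)$. Hence for some outcome all these sums are at least $\eta$. Since $u(T'\cup U')=u(T')+1$, the portfolio $T\cup U$ is then admissible.

Every subset of $T\cup U$ is now admissible, so $F(T\cup U)=T$. This choice has regret $G$ in scenario $i$, whereas $V(T\cup U)\le1$. Thus $\rho\ge G$, a contradiction. ∎

This proof uses transitivity to obtain a highest ranked member of the family. If we ask only that rejected projects have no effect, a different argument gives nearly the same bound.

**Theorem 6.** *If $G$ is a positive integer and $s\ge(G+1)^{G+1}$, then every rule satisfying project-based IIA has regret ratio at least $G$. Hence the ratio is at least $(1-o(1))\ln s/\ln\ln s$.*

*Proof.* Suppose that $\rho<G$, and use scenarios $0,1,\dots,q$ with $q=G(G+1)^G$. Let $A$ consist of the projects $(i,t)$ for $1\le i\le q$ and $1\le t\le G$. Project $(i,t)$ costs $-1$ in scenario $i$, costs $(G+1)^{-t}$ in scenario $0$, and costs $0$ elsewhere.

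In any $B\subseteq A$, rejecting the project with least $t$ for each $i$ leaves at most a fraction $1/(G+1)$ of the loss. Thus
$$V(B)\le\max\{1,\,a_0(B)/(G+1)\}.$$
Let $T=F(A)$. Then $F(T)=T$, so $a_0(T)\le\rho V(T)$, and this forces $a_0(T)<G$. Hence $|T|<q$ and some $i$ is unused. Add all $G$ projects for this $i$ to $T$, giving a menu $B$ with $a_0(B)<G+1$. Then $V(B)\le1$, but $F(B)=T$ has regret $G$ in scenario $i$, a contradiction. ∎

## 6. Avoiding dominated portfolios

A portfolio $T'$ *dominates* $T$ if $c(T')\le c(T)$ and $c(T')\ne c(T)$. Theorem 4 does not exclude a dominated choice. Replacing that choice by a dominating portfolio could destroy IIA, and Lemma 2(ii) shows that we cannot make the whole ranking respect dominance. Nevertheless, we can arrange that the top portfolio in each menu is undominated.

**Theorem 7.** *There is a ranking rule with regret ratio $O(\log^7s)$ whose choice from any menu $A$ is not dominated by any subset of $A$.*

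The construction divides a portfolio into two parts. The first, $I$, is scored much as in (2), but its projects must have weighted gains well above their weighted losses. The second, $J$, is scored essentially by its net cost, and absorbs the projects of any dominating portfolio.

*Proof.* Set
$$r=\max\{80,\,2\log_2s\},\qquad L=24r,\qquad K=24L^2,\qquad H=LK.$$
We will use the following consequences:
$$s\le2^{r/2},\qquad(rs)^{1/r}\le2,\qquad2^{1-r/2}L^3\le\tfrac18,\qquad24L^3\le2^{r-1},\qquad8er\le L-1.$$

We rank portfolios first by the number of their projects with $a(k)=0$. All such projects in the menu are then accepted. This affects neither regrets nor domination amongst the remaining projects, so from now on we assume that $a(k)\ne0$ for every $k$.

Write $\tilde\alpha_k(y)=\alpha_k(y+a(k))$. A triple $(I,J,y)$, with $I$ and $J$ disjoint and $y\ge0$, is *feasible* if
$$a(I)\le y,\qquad c(J)\le Hy,\qquad b(J)\le Ky.$$
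It is *balanced* if $\max_jy_j\le2\min_jy_j$. Its value is $\Psi=\Gamma+\Lambda$, where, with all functions evaluated at $y$,
$$\Gamma(I,y)=\sum_{k\in I}\min\{\alpha_k,\beta_k/L^2\},$$
$$\Lambda(I,J,y)=\frac1L\Big[-\sum_{k\in I}\alpha_k+\sum_{k\in J}\frac{\beta_k-\alpha_k}{H}-\sum_{k\in J}\frac{(\beta_k-L^2\tilde\alpha_k)^+}{K}-\frac{P(y)}{20L^3}\Big].$$
We rank $T$ by the greatest value of a feasible balanced triple with $I\cup J=T$, breaking ties in a fixed order. Such triples exist, and the maximum is attained as in (2).

Fix a menu $A$. Let $T=I\cup J$ be the choice and $(I,J,y)$ its best triple. Its value $\Psi^*$ is the greatest over all feasible balanced triples in $A$, and $\Psi^*\ge0$. Put $Y=\|y\|_\infty$.

*Step 1: the cost of raising the allowances.* For $z\ge y$, define the balanced vector $\bar z$ by $\bar z_j=\max\{z_j,\|z\|_\infty/2\}$. Since $z_j\ge Y/2$,
$$\bar z_j^r-z_j^r\le2^{-r}(\|z\|_\infty^r-Y^r)\le2^{-r}(P(z)-P(y)).$$
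Summing over $j$ gives
$$P(\bar z)-P(y)\le2(P(z)-P(y)).\tag{4}$$
This used only that $y$ is balanced, so it also holds with $0$ in place of $y$.

Let $(I',J',z)$ be any feasible triple in $A$ with $z\ge y$, and put $w_j=\bar z_j^{r-1}-y_j^{r-1}\ge0$. On passing from $y$ to $\bar z$, the first three terms in the bracket defining $\Lambda(I',J',\cdot)$ fall by at most $w^\top a(I')$, $w^\top c(J')/H$ and $w^\top b(J')/K$ respectively. Each of these is at most $w^\top\bar z\le P(\bar z)-P(y)$, and the fourth term falls by no more than this. Also $\Gamma$ is non-decreasing in its vector argument. As $(I',J',\bar z)$ is feasible and balanced, (4) gives
$$\Gamma(I',z)+\Lambda(I',J',y)-\frac8L\big(P(z)-P(y)\big)\le\Psi^*.\tag{5}$$
For small changes, with $0\le d\le y/r$, convexity of $P$ gives
$$\frac8L\big(P(y+d)-P(y)\big)\le\frac{8er}{L}\sum_jy_j^{r-1}d_j\le\frac{L-1}{L}\sum_jy_j^{r-1}d_j.\tag{6}$$

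*Step 2: adding projects to $I$.* We claim that there is no non-empty $X\subseteq A\setminus I$ and scenario $i$ such that, with $\tau=\tau_y(X)$,
$$L^2\alpha_k(y+a(X))\le\max\{\beta_k(y),\,\tau^{r-1}b_i(k)\}\qquad\text{for all }k\in X.$$
Suppose otherwise. Write $m=m_y(X)>0$ and $Q=X\cap J$, and set
$$z=\max\{y+a(X),\ \tau\mathbf e_i,\ y+b(Q)/H\}.$$
Then $(I\cup X,J\setminus X,z)$ is feasible, and $\Gamma(I\cup X,z)\ge\Gamma(I,y)+m$. Since $b(Q)/H\le y/L$, (3) and (6) give
$$\frac8L\big(P(z)-P(y)\big)\le\frac{2m}3+\frac{L-1}{LH}\sum_{k\in Q}\beta_k(y).$$
At $y$, the change of sets lowers $\Lambda$ by at most
$$\frac mL+\sum_{k\in Q}\Big(\frac{\beta_k}{LH}-\frac{(\beta_k-L^2\tilde\alpha_k)^+}{LK}\Big).$$
The sums over $Q$ in the last two displays add up to
$$\frac1{LK}\sum_{k\in Q}\min\{\beta_k,L^2\tilde\alpha_k\}\le\frac mL.$$
So the left side of (5) is at least $\Psi^*+m(1/3-2/L)>\Psi^*$. This proves the claim.

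Taking $X=\{k\}$ in the claim shows that
$$\beta_k(y)<L^2\tilde\alpha_k(y)\qquad\text{for all }k\in A\setminus I.\tag{7}$$
Combining the claim with Lemma 3 for $g=b_i/L^2$, and then using (3), shows that
$$b_i(X)\le L^2\tau_y(X)\le2L^2\big(Y+\|a(X)\|_\infty\big)\qquad\text{for all }X\subseteq A\setminus I.\tag{8}$$

*Step 3: a sharper bound on gains outside $I$.* We show that, for every $U\subseteq A\setminus I$ and every $i$,
$$b_i(U)\le6L^2Y+\frac{\|a(U)\|_\infty}{12L}.\tag{9}$$
Let $X\subseteq U$ maximise $24L\,b_i(X)-\tau_0(X)$. Then
$$b_i(U)\le b_i(X)+\frac{\tau_0(U)}{24L}\le b_i(X)+\frac{\|a(U)\|_\infty}{12L}.$$
By (8) it is enough to prove that $N=\|a(X)\|_r$ is at most $2Y$. We do this by building a new triple from $X$ alone.

We have $m_0(X)=N^r$ and $\tau=\tau_0(X)=r^{1/r}N$. Define $\theta\in[1,2]$ by $\theta^{r-1}=24L^3$, and put $z=\max\{a(X),\theta\tau\mathbf e_i\}$. Then
$$\|z\|_\infty=\theta\tau,\qquad(\theta\tau)^{r-1}\le L^4N^{r-1},\qquad(\theta\tau)^r\le2L^4N^r.$$
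Lemma 3 gives $\alpha_k(a(X))\le\beta_k(z)/L^2$ for $k\in X$, so $\Gamma(X,\bar z)\ge N^r$. Also $\bar z_j=\max\{a_j(X),\theta\tau/2\}$ for $j\ne i$. Every $k\in X$ has $b_i(k)>0$, by Lemma 3, and so $a_i(X)=0$. Therefore
$$\frac1L\sum_{k\in X}\alpha_k(\bar z)\le\frac{N^r+s(\theta\tau/2)^{r-1}N}{L}\le\Big(\frac1L+2^{1-r/2}L^3\Big)N^r\le\frac{N^r}4.$$
By (4) with $0$ in place of $y$, we have $P(\bar z)\le2P(z)\le5L^4N^r$. Hence the feasible balanced triple $(X,\varnothing,\bar z)$ has value at least $N^r/2$.

On the other hand, feasibility of $(I,J,y)$ gives
$$\Psi^*\le\sum_{k\in I}\alpha_k(y)+\frac1{LH}\sum_{k\in J}\beta_k(y)\le2P(y)\le2sY^r.$$
Thus $N\le(4s)^{1/r}Y\le2Y$, which proves (9).

*Step 4: the regret.* Let $T^*$ be a minimax regret portfolio, with $R^*=R(T^*;A)$ and $V=V(A)$, so that $\|R^*\|_r\le2V$. Each $k\in T$ contributes at most $\min\{\tilde\alpha_k,\beta_k\}$ to $\Psi^*$; for $k\in J$ this uses (7). Since $\Psi^*\ge0$,
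$$\frac{\|y\|_r^r}{20L^4}\le\sum_j(y_j+R_j^*)^{r-1}R_j^*\le2V\big(\|y\|_r+2V\big)^{r-1}.$$
Either $\|y\|_r\le2rV$, or the right side is at most $2eV\|y\|_r^{r-1}$. In both cases $Y\le40eL^4V$.

By (1), $R(T;A)=a(I)+c(J)+b(A\setminus I)$. Applying (9) to $T^*\setminus I$ gives $b_j(A\setminus I)\le6L^2Y+2V$. So every regret is at most
$$(1+H+6L^2)Y+2V\le3000L^7V.$$

*Step 5: dominance.* Removing a project from $I$ preserves feasibility and cannot raise the value. Hence $\min\{\alpha_k,\beta_k/L^2\}\ge\alpha_k/L$ for $k\in I$, and so
$$\beta_k(y)\ge L\alpha_k(y)\qquad\text{for all }k\in I.\tag{10}$$

Suppose that $T'\subseteq A$ dominates $T$. Put $\Delta=c(T)-c(T')$, $W=I\setminus T'$, $J'=T'\setminus I$ and $z=y+a(W)/H$. Then
$$c(J')=c(J)+c(W)-\Delta\le Hz.$$
Let $B=\|b(J')\|_\infty$. Since $a(J')=c(J')+b(J')$, we have $\|a(J')\|_\infty\le(H+1)Y+B$. Now (9) gives
$$B\le6L^2Y+\frac{(H+1)Y+B}{12L},$$
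and hence $B\le12L^2Y=KY/2$. As $y$ is balanced, $b(J')\le Ky$. Thus $(I,J',z)$ is feasible.

If $Y=0$, then feasibility forces $T=\varnothing$, and $B=0$ gives $c(T')\ge0$, contradicting domination. So every component of $y$ is positive. By (7), the third term of $\Lambda$ vanishes at $y$ for both $J$ and $J'$. Using (10) and then (6), we obtain
$$\Lambda(I,J',y)-\Lambda(I,J,y)=\frac1{LH}\sum_jy_j^{r-1}\big(\Delta_j-c_j(W)\big)>\frac{L-1}{LH}\sum_{k\in W}\alpha_k(y)\ge\frac8L\big(P(z)-P(y)\big).$$
Since $\Gamma(I,z)\ge\Gamma(I,y)$, this contradicts (5). Hence $T$ is undominated. ∎

## 7. Conclusions

The cost of IIA depends on the structure of the decision. For a general finite or convex set of options, no IIA rule has a better regret ratio than equal probabilities. When the planner selects amongst projects with additive costs, the best ratio for a ranking rule lies between $\lfloor(\log_2s)/13\rfloor$ and $11\ln s+17$. A planner can therefore announce in advance a ranking that needs no probabilities, that no rejected proposal can influence, and whose worst regret is within a logarithmic factor of the best possible.

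These are results about growth in $s$. The bound in Theorem 4 improves on $s$ only when there are more than about 60 scenarios, and the constants in Theorem 7 are far too large for practical use. We have not addressed the computation of the top portfolio. The regret guarantees assume that every subset of the menu is feasible, and IIA does not prevent a firm from influencing the outcome with a project that is accepted.

Two gaps remain. Under project-based IIA alone, the best ratio lies between orders $\log s/\log\log s$ and $\log s$. For ranking rules that always make undominated choices, it lies between orders $\log s$ and $\log^7s$.
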